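\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Hr}{\mathbb{H}_r}
\newcommand{\Lt}{\tilde{\Lambda}}
\newcommand{\Lb}{\overline{\Lambda}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Pathwise Proof of Posterior Contraction in Nonlinear Imaging
Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A posterior for a nonlinear inverse problem can be sampled cheaply by drawing
from the Gaussian posterior of an auxiliary variable and applying a
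reconstruction map to each draw. Abhishek, Arya and Gupta proved a contraction
theorem for this procedure in Electrical Impedance Tomography (EIT). We give a
short proof of their theorem, with the same hypotheses and the same rate. We
write down one posterior draw, bound its error by the triangle inequality, and
apply Markov's inequality once. Neither a separate analysis of the posterior
mean nor a mean-square risk identity is needed. The same bound shows that the
diverging factor in the theorem can be replaced by a constant when the rank of
the prior grows. We also give a direct proof of their companion result for
Quantitative Photoacoustic Tomography (QPAT), using only one of its three
assumptions.
\end{abstract}

\section{Introduction}

Many imaging methods seek a coefficient of a Partial Differential Equation from
noisy information about its solutions. In QPAT the coefficient is an optical
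absorption and the data are interior. In EIT it is a conductivity, and the data
consist of the Dirichlet-to-Neumann (DtN) operator on the boundary. Both forward
maps are nonlinear, so a prior placed on the coefficient leads to a posterior
that is expensive to sample.

Koers, Szab\'o and van der Vaart \cite{KSV} proposed to carry out the Bayesian
update for an auxiliary variable that enters the data linearly, and to push the
result forward through a deterministic map. Abhishek, Arya and Gupta \cite{AAG}
adapted this method to QPAT and EIT. Their main theorem
\cite[Theorem 3.7]{AAG} concerns EIT with a Gaussian prior of rank $R$ on DtN
operators. It says that the pushforward posterior concentrates within distance
$\omega\bigl(M_\eps(\eps\sqrt R+b_R)\bigr)$ of the true conductivity for every
$M_\eps\to\infty$. Here $\eps$ is the noise level, $b_R$ bounds the truncation
error, and $\omega$ is a modulus of continuity of the reconstruction map.

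The proof in \cite{AAG} treats two sources of randomness separately. It bounds
the fluctuation about the posterior mean under the posterior, bounds the error
of that mean under the law of the data, and joins the two bounds by conditioning.
Contraction is then transferred twice, from coefficients to operators and from
operators to conductivities. We know of no other written proof, but a shorter
one can be assembled from standard tools. One computes the expected posterior
squared error as the sum of squared bias, variance and posterior spread, as in
\cite{KVZ}, \cite[eq.~(18)]{AM} or \cite[Section 1.7]{Cas}. One then deduces
contraction for the operator and appeals to a transfer argument such as
\cite[Theorem 2.1]{KS} or \cite[Proposition 2.1]{KSV}. This is the closest
earlier approach, and we compare it with ours in Remark~\ref{rem:compare}.

Our proof rests on the observation that the Gaussian update multiplies each
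noise coordinate by a number between $0$ and $1$. Consequently a posterior draw
$T$ satisfies, for every realization,
\[
\|T-\Lt_0\|\le \text{deterministic bias}+\eps|Z|+\eps|Z'|,
\]
where $\Lt_0$ is the true operator, $Z\in\mathbb R^R$ is the measurement noise
and $Z'\in\mathbb R^R$ is the noise used by the sampler. The theorem can be read
off from this inequality.

The ideas behind it are not new. Wang, Fienberg and Smola
\cite[Proposition 7]{WFS} relate posterior consistency to consistency of a single
draw. Representing a Gaussian draw as a function of the data and independent
noise is classical; see \cite{Wil} for an account of the pathwise viewpoint.
Dolera, Favaro and Mainini \cite{DFM} derive contraction rates from a triangle
inequality in Wasserstein distance, and our bound can be viewed as an elementary
pathwise counterpart of their splitting.

\paragraph{Contributions.} This article provides the following.
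\begin{enumerate}
\item \textbf{A short proof for EIT.} Theorem~\ref{thm:eit} contains
\cite[Theorem 3.7]{AAG}. Its proof uses no lemma of \cite{AAG} and no general
contraction theorem.
\item \textbf{Non-asymptotic bounds.} The proof gives an explicit estimate at
each noise level. For a fixed multiple of the rate, it gives an error term that
is exponentially small in $R$ (Corollary~\ref{cor:exp}).
\item \textbf{Fewer assumptions for QPAT.} Proposition~\ref{prop:qpat} gives the
conclusion of \cite[Proposition 3.3]{AAG} without its second and third
assumptions.
\end{enumerate}
Section~\ref{sec:models} fixes the two models. Section~\ref{sec:method} contains
the proofs, for QPAT in Section~\ref{sec:qpat} and for EIT in
Section~\ref{sec:eit}. The proof of the main theorem depends only on the
definitions in Sections~\ref{sec:eitmodel} and~\ref{sec:eit}.
Section~\ref{sec:concl} concludes.

\section{The two imaging models}\label{sec:models}

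In both models $Y$ denotes the data, and $P_0$ and $\E_0$ denote probability and
expectation under the true parameter. Limits are taken as $\eps\to0$, and
$|\cdot|$ is the Euclidean norm.

\subsection{Quantitative Photoacoustic Tomography (QPAT)}\label{sec:qpatmodel}

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded $C^{1,1}$ domain, and put
$L=-\nabla\cdot(\mu\nabla\,\cdot\,)$, with $\mu$ known, Lipschitz and bounded
below by a positive constant. The true absorption $\gamma_0$ is positive and
bounded, and the light field $u_0$ solves
\begin{equation}\label{eq:pde}
Lu_0+\gamma_0u_0=0\ \text{ in }D,\qquad u_0=g\ge g_{\min}>0\ \text{ on }\partial D.
\end{equation}
By the maximum principle, $u_0\ge m$ for some $m>0$. The data are noisy
observations of $v_0=\gamma_0u_0$.

Let $K$ be the Dirichlet inverse of $L$ and $\tilde g$ the $L$-harmonic extension
of $g$. Under these conditions $K:L^2(D)\to H^2(D)$ is bounded
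\cite[Theorem 9.15 and Lemma 9.17]{GT}. Since $H^2(D)$ embeds in $L^\infty(D)$
for $d\le3$, there is a constant $k>0$ with
\begin{equation}\label{eq:K}
\|Kh\|_{L^\infty}\le k\|h\|_{L^2},\qquad h\in L^2(D).
\end{equation}
Define $u(v)=\tilde g-Kv$ and the recovery map $e(v)=v/u(v)$, so that
$u(v_0)=u_0$ and $e(v_0)=\gamma_0$. When the quotient does not define an element
of $L^2(D)$, set $e(v)=0$. The formula in \cite{AAG} has $\tilde g+Kv$. We use
the sign dictated by \eqref{eq:pde}; the proof below is the same for either sign
as long as $u(v_0)=u_0$.

\subsection{Electrical Impedance Tomography (EIT)}\label{sec:eitmodel}

For a conductivity $\sigma$ on a smooth bounded domain $D$, let $\Lambda_\sigma$
be the DtN operator of $\nabla\cdot(\sigma\nabla u)=0$, and put
$\Lt_\sigma=\Lambda_\sigma-\Lambda_1$. For $r\in\{0,1\}$, let $\Hr$ be the real
Hilbert space of Hilbert--Schmidt operators from $H^r(\partial D)$ to
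$L^2(\partial D)$ used in \cite{AAG,AN}. We denote its norm by $\|\cdot\|$ and
its inner product by $\langle\cdot,\cdot\rangle$. The true conductivity is
$\sigma_0$, with $\Lt_0:=\Lt_{\sigma_0}\in\Hr$, and one observes
\begin{equation}\label{eq:model}
Y(h)=\langle\Lt_0,h\rangle+\eps W(h),\qquad h\in\Hr,
\end{equation}
where $W$ is Gaussian white noise on $\Hr$. A reconstruction map is a Borel map
$\Rec:\Hr\to L^2(D)$.

\section{Contraction of Pushforward Posteriors}\label{sec:method}

We first recall why an injective pushforward of a posterior is again a
posterior. This is \cite[Theorem 3.1]{AAG}, which its authors describe as known.
It is a change of variables, and the contraction proofs do not depend on it.

\begin{proposition}
Let $X,\Gamma$ be separable Banach spaces and $e:X\to\Gamma$ a Borel injection
with Borel inverse on $e(X)$. Let a prior $\nu_0$ and a posterior $\nu^y$ on $X$
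satisfy $d\nu^y/d\nu_0=c_y\exp(-\varphi(\cdot\,;y))$. Then $e_\#\nu^y$ has density
$f$ with respect to $e_\#\nu_0$, where
$f(\gamma)=c_y\exp(-\varphi(e^{-1}(\gamma);y))$ on $e(X)$ and $f=0$ elsewhere.
\end{proposition}

\begin{proof}
The image of a Borel injection between Polish spaces is Borel
\cite[Corollary 15.2]{Kec}, so $f$ is Borel. For every Borel set $B\subset\Gamma$,
\[
\int_B f\,d(e_\#\nu_0)=\int_{e^{-1}(B)}f\circ e\,d\nu_0=\nu^y(e^{-1}(B)).\qedhere
\]
\end{proof}

\subsection{Posterior contraction in QPAT}\label{sec:qpat}

Besides contraction for $v$, \cite[Proposition 3.3]{AAG} assumes that the
posterior concentrates on certain sets and that $e$ is locally Lipschitz on them.
These two assumptions can be dropped, because a fixed $L^2$ ball about $v_0$
always serves. The use of the smoothing of $K$ to keep the denominator positive
comes from \cite[Section 2.1]{KSV}.

\begin{proposition}[Posterior contraction for QPAT]\label{prop:qpat}
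In the setting of Section~\ref{sec:qpatmodel}, let $\Pi_v(\cdot\mid Y)$ be a
posterior on $L^2(D)$ and put $\Pi_\gamma(\cdot\mid Y)=e_\#\Pi_v(\cdot\mid Y)$.
Let $\delta_\eps\downarrow0$, and suppose that
$\Pi_v(\|v-v_0\|_{L^2}>M_\eps\delta_\eps\mid Y)\xrightarrow{P_0}0$ for every
$M_\eps\to\infty$. Then, for every $M_\eps\to\infty$,
\[
\Pi_\gamma\bigl(\|\gamma-\gamma_0\|_{L^2}>M_\eps\delta_\eps\mid Y\bigr)
\xrightarrow{P_0}0 .
\]
\end{proposition}

\begin{proof}
If $\|v-v_0\|_{L^2}\le m/(2k)$, then \eqref{eq:K} gives $u(v)\ge m/2$ and
\[
\|e(v)-\gamma_0\|_{L^2}
=\Bigl\|\frac{v-v_0+\gamma_0\,(u_0-u(v))}{u(v)}\Bigr\|_{L^2}
\le c\,\|v-v_0\|_{L^2},
\]
with $c=2(1+k\|\gamma_0\|_{L^2})/m$. The probability in the conclusion is
therefore at most $\Pi_v(\|v-v_0\|_{L^2}>M'_\eps\delta_\eps\mid Y)$, where
$M'_\eps=\min\{M_\eps/c,\ m/(2k\delta_\eps)\}\to\infty$.
\end{proof}

\subsection{Posterior contraction in EIT}\label{sec:eit}

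\subsubsection{Prior and posterior for the shifted DtN operator}

Fix $\Lb\in\Hr$, orthonormal $\psi_1,\dots,\psi_R\in\Hr$, and
$\lambda_1,\dots,\lambda_R>0$. The prior is the law of
\[
\Lt=\Lb+\sum_{j=1}^R\alpha_j\psi_j,\qquad
\alpha_j\sim N(0,\lambda_j)\ \text{independent}.
\]
In \cite{AAG} these ingredients come from a Karhunen--Lo\`eve expansion. Here
they are arbitrary, and all of them, including $R$, may depend on $\eps$. With
$\alpha_{0j}=\langle\Lt_0-\Lb,\psi_j\rangle$, write
\begin{equation}\label{eq:truth}
\Lt_0=\Lb+\sum_{j=1}^R\alpha_{0j}\psi_j+E_R,\qquad
Y_j:=Y(\psi_j)-\langle\Lb,\psi_j\rangle=\alpha_{0j}+\eps Z_j .
\end{equation}
By \eqref{eq:model}, $Z=(W(\psi_j))_{j\le R}$ is standard normal in $\mathbb R^R$.
Bayes' formula gives a posterior density for $\alpha$ proportional to
$\prod_j\exp\bigl(-(Y_j-\alpha_j)^2/(2\eps^2)-\alpha_j^2/(2\lambda_j)\bigr)$.
Completing the square, the coefficients are independent given $Y$, with
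\begin{equation}\label{eq:post}
\alpha_j\mid Y\sim N(w_jY_j,\ \eps^2w_j),\qquad
w_j:=\frac{\lambda_j}{\lambda_j+\eps^2}\in(0,1).
\end{equation}
Let $\Pi_{\Lt}(\cdot\mid Y)$ be the resulting law of $\Lt$, and let
$\Pi_\sigma(\cdot\mid Y)=\Rec_\#\Pi_{\Lt}(\cdot\mid Y)$.

\subsubsection{The contraction theorem}

\begin{theorem}[Posterior contraction for EIT]\label{thm:eit}
Let $\|E_R\|\le b_R$ and put $\delta_{\eps,R}=\eps\sqrt R+b_R$. Assume that
\begin{enumerate}
\item[\textnormal{(A1)}]
$\displaystyle\sum_{j=1}^R\Bigl(\frac{\eps^2}{\lambda_j+\eps^2}\Bigr)^2
\alpha_{0j}^2\le CR\eps^2$ for a constant $C$;
\item[\textnormal{(A2)}] $\Pi_{\Lt}(A_\eps\mid Y)\xrightarrow{P_0}1$ for some
measurable sets $A_\eps\subset\Hr$;
\item[\textnormal{(A3)}]
$\|\Rec(\Lt)-\sigma_0\|_{L^2}\le\omega(\|\Lt-\Lt_0\|)$ for all $\Lt\in A_\eps$,
where $\omega$ is a modulus of continuity, or any nondecreasing function.
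\end{enumerate}
Then, for all $\eps>0$ and $M>0$,
\begin{equation}\label{eq:main}
\E_0\,\Pi_\sigma\bigl(\|\sigma-\sigma_0\|_{L^2}>\omega(M\delta_{\eps,R})\mid Y\bigr)
\le \E_0\,\Pi_{\Lt}(A_\eps^c\mid Y)+\frac{3+\sqrt C}{M}.
\end{equation}
In particular, for every $M_\eps\to\infty$,
\[
\Pi_\sigma\bigl(\|\sigma-\sigma_0\|_{L^2}>\omega(M_\eps\delta_{\eps,R})\mid Y\bigr)
\xrightarrow{P_0}0 .
\]
\end{theorem}

\begin{proof}
Let $Z'$ be standard normal in $\mathbb R^R$ and independent of $Y$, and let $\PP$
denote their joint law. By \eqref{eq:post}, the operator
$T=\Lb+\sum_j(w_jY_j+\eps\sqrt{w_j}\,Z_j')\psi_j$ has conditional law
$\Pi_{\Lt}(\cdot\mid Y)$ given $Y$. By \eqref{eq:truth},
\[
T-\Lt_0=-E_R+\sum_{j=1}^R
\bigl[-(1-w_j)\alpha_{0j}+\eps w_jZ_j+\eps\sqrt{w_j}\,Z'_j\bigr]\psi_j .
\]
As $0<w_j<1$ and $1-w_j=\eps^2/(\lambda_j+\eps^2)$, the triangle inequality and
(A1) give
\begin{equation}\label{eq:path}
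\|T-\Lt_0\|\le b_R+\eps\sqrt{CR}+\eps|Z|+\eps|Z'|\le\kappa\,\delta_{\eps,R},
\qquad\kappa:=1+\sqrt C+\frac{|Z|+|Z'|}{\sqrt R}.
\end{equation}
Thus, by (A3), $\|\Rec(T)-\sigma_0\|_{L^2}>\omega(M\delta_{\eps,R})$ is possible
only if $T\notin A_\eps$ or $\kappa>M$. Taking probabilities,
\begin{equation}\label{eq:kappa}
\E_0\,\Pi_\sigma\bigl(\|\sigma-\sigma_0\|_{L^2}>\omega(M\delta_{\eps,R})\mid Y\bigr)
\le \E_0\,\Pi_{\Lt}(A_\eps^c\mid Y)+\PP(\kappa>M).
\end{equation}
Since $\E|Z|=\E|Z'|\le\sqrt R$, Markov's inequality gives
$\PP(\kappa>M)\le(3+\sqrt C)/M$, which proves \eqref{eq:main}. The last assertion
follows from (A2), because convergence in probability and in mean are equivalent
for variables with values in $[0,1]$.
\end{proof}

\begin{remark}
The last assertion is \cite[Theorem 3.7]{AAG}. We have made the notation of that
statement uniform in the way its proof does. The prior mean and the centre of the
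expansion of $\Lt_0$ are the same operator, the truncation index is $R$
throughout, and the map in (A3) is $\Rec$. Monotonicity of $\omega$ is also used
in that proof. The further hypothesis $b_R\to0$ made there is not needed for the
assertion.
\end{remark}

The law of $\kappa$ depends only on $C$ and $R$, so any estimate of its tail can
be inserted in \eqref{eq:kappa}.

\begin{corollary}\label{cor:exp}
For $M=4+\sqrt C$, the last term of \eqref{eq:main} can be replaced by
$(2/\mathrm e)^R$. Hence, if $R\to\infty$, the last assertion of
Theorem~\ref{thm:eit} holds with the constant $M_\eps=4+\sqrt C$.
\end{corollary}

\begin{proof}
The variable $Q=|Z|^2+|Z'|^2$ has the $\chi^2_{2R}$ law, so
$\E\,\mathrm e^{Q/4}=2^R$. If $\kappa>4+\sqrt C$, then
$Q\ge\frac12(|Z|+|Z'|)^2>4R$. This has probability at most $2^R\mathrm e^{-R}$,
and \eqref{eq:kappa} applies.
\end{proof}

\begin{remark}[Comparison with the mean-square argument]\label{rem:compare}
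The approach of \cite{KVZ,AM} would start from the identity
\[
\E_0\int\|\Lt-\Lt_0\|^2\,\Pi_{\Lt}(d\Lt\mid Y)
=\|E_R\|^2+\sum_{j=1}^R\bigl[(1-w_j)^2\alpha_{0j}^2+\eps^2w_j^2+\eps^2w_j\bigr].
\]
This requires two nested expectations and three cancellations of cross terms:
$E_R$ is orthogonal to the $\psi_j$, the posterior is centred at its mean, and
the noise is centred. The same four terms appear in \eqref{eq:path}, but no
square is expanded and none of the cancellations is used. Because
\eqref{eq:path} holds for each realization, it is substituted directly into (A3),
with no intermediate contraction statement.

The mean-square argument is itself short, so the saving over it is much smaller
than the saving over the proof in \cite{AAG}. The pathwise bound does, however,
use less and give more. If the Gaussian update \eqref{eq:post} is applied to data
with arbitrary noise $Z$, then \eqref{eq:path} and \eqref{eq:kappa} are unchanged.
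The last assertion of Theorem~\ref{thm:eit} then holds whenever $|Z|/\sqrt R$ is
bounded in probability, even if the noise has infinite variance and the
mean-square error is infinite. Moreover, a bound of order $\delta_{\eps,R}^2$ on
the mean-square error yields only a tail of order $M^{-2}$, which does not give
Corollary~\ref{cor:exp}.
\end{remark}

\section{Conclusion}\label{sec:concl}

The EIT contraction theorem of \cite{AAG} follows from one triangle inequality
for one posterior draw, and the QPAT result follows from a Lipschitz bound on a
fixed ball. As in \cite{AAG}, conditions (A1)--(A3) are hypotheses of the EIT
theorem. Verifying them for a particular prior and a particular reconstruction
algorithm is a separate problem, which we have not addressed.

\begin{thebibliography}{99}

\bibitem{AAG} A.~Abhishek, S.~Arya, and M.~Gupta.
An efficient Bayesian framework for uncertainty quantification in nonlinear
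imaging inverse problems. arXiv:2607.10817, 2026.

\bibitem{AN} K.~Abraham and R.~Nickl.
On statistical Calder\'on problems.
\emph{Math. Stat. Learn.}, 2:165--216, 2019.

\bibitem{AM} S.~Agapiou and P.~Math\'e.
Designing truncated priors for direct and inverse Bayesian problems.
arXiv:2105.10254, 2021.

\bibitem{Cas} I.~Castillo.
Bayesian nonparametric statistics, St-Flour lecture notes.
arXiv:2402.16422, 2024.

\bibitem{DFM} E.~Dolera, S.~Favaro, and E.~Mainini.
Strong posterior contraction rates via Wasserstein dynamics.
arXiv:2203.10754, 2022.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger.
\emph{Elliptic Partial Differential Equations of Second Order}.
Springer, second edition, 1983.

\bibitem{Kec} A.~S. Kechris.
\emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{KS} B.~Knapik and J.-B. Salomond.
A general approach to posterior contraction in nonparametric inverse problems.
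\emph{Bernoulli}, 24, 2018. arXiv:1407.0335.

\bibitem{KVZ} B.~T. Knapik, A.~W. van der Vaart, and J.~H. van Zanten.
Bayesian inverse problems with Gaussian priors.
\emph{Ann. Statist.}, 39(5):2626--2657, 2011.

\bibitem{KSV} G.~Koers, B.~Szab\'o, and A.~van der Vaart.
Linear methods for non-linear inverse problems. arXiv:2411.19797, 2024.

\bibitem{WFS} Y.-X. Wang, S.~E. Fienberg, and A.~Smola.
Privacy for free: posterior sampling and stochastic gradient Monte Carlo.
arXiv:1502.07645, 2015.

\bibitem{Wil} J.~T. Wilson, V.~Borovitskiy, A.~Terenin, P.~Mostowsky, and
M.~P. Deisenroth.
Pathwise conditioning of Gaussian processes. arXiv:2011.04026, 2020.

\end{thebibliography}
\end{document}
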